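# Active Learning for Smooth Problems with Rough Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman proved that a smooth hypothesis class with $m$ parameters has limiting disagreement coefficient at most $2m^{3/2}$ when the data have a continuous positive density, and Mahalanabis reduced this to $O(m)$. We show that no density is needed. Under every doubling distribution, including singular ones, the coefficient is finite at every target of a $C^\infty$ class that is transversal, non-degenerate and clone free. In terms of two exponents $\gamma\le s$ describing the mass near the decision boundary, it is $O(m^{\lfloor s/\gamma\rfloor\max(1,s/2)})$, and $\lceil s/\gamma\rceil$ derivatives suffice. Both the power of $m$ and the number of derivatives are optimal for all $s$ and $\gamma$. For continuous positive densities the bound is $2m$. For compact analytic classes we also remove non-degeneracy and clone-freeness, with a bound that is uniform over all targets and radii.

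## 1 Introduction

An active learner sees unlabeled examples and pays only for the labels it requests. In favorable cases, polylogarithmically many labels in $1/\epsilon$ give error $\epsilon$. The usual way to prove this is to bound Hanneke's disagreement coefficient [Han07], which also controls the cost of noise-tolerant algorithms.

Friedman [Fri09] gave a general reason for the coefficient to be finite. Suppose that the class is described by a $C^1$ function of $m$ parameters, that it is transversal, non-degenerate and clone free, and that the data have a continuous positive density. Then the limiting coefficient is at most $2m^{3/2}$. He gave an example with value $2m$ and conjectured that it is the worst case. Mahalanabis [Mah11] proved the bound $(\sqrt{2\pi}+o(1))m$. The value $2m$ follows from Friedman's linearization and the known fact that the total $\ell_1$ sensitivity of an $m$-dimensional space is at most $m$ (see [Lew78, LS10]), so we do not regard that constant as our contribution.

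The more serious restriction is on the data. The general bounds we know for smooth parametric classes all require a bounded density. Other results, surveyed in [Han14], treat particular classes, or give bounds that grow as the radius shrinks, as for nonparametric boundaries [Wan11]. Yet a learner can choose a smooth class and cannot choose a smooth distribution.

In this paper we replace the density by the doubling property: doubling the radius of a ball multiplies its mass by at most a constant. This allows densities that vanish or blow up, and distributions with no density. We prove three things.

- The coefficient remains finite at every target. We determine its worst-case order in $m$ and the exact number of derivatives needed (Theorems 5 and 7).
- For compact analytic classes, transversality alone gives one bound for all targets and radii (Theorem 8). Friedman expected that non-degeneracy could be dropped. For finiteness of the coefficient, this is true of compact analytic classes and false of $C^\infty$ classes.
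- Our proofs use a local consequence of doubling. For a natural family of product distributions, this local condition is necessary as well as sufficient (Theorem 11).

The linearization used in [Fri09, Mah11] fails in this setting. A first-order movement of the boundary where there is little mass can cost less than a higher-order movement where there is much. We instead select a few hypotheses near the target whose movements dominate all the others, and compare masses directly.

Section 2 fixes notation and Section 3 contains the main results. Section 4 shows that their assumptions are needed, Section 5 treats noise, and Section 6 concludes.

## 2 Active Learning

Let $X\subset\mathbb R^n$ be compact and let $D$ be a Borel probability measure with support $X$. Let $H\subset\mathbb R^m$ be open or compact, and let $f$ be at least $C^1$ on an open set containing $X\times H$. Write $f_h=f(\cdot,h)$ and

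$$c(h)=\{x\in X: f_h(x)\le0\},\qquad S_h=\{x\in X:f_h(x)=0\},\qquad d(h,h')=D(c(h)\Delta c(h')).$$

Until Section 5, labels are given by a target $c(h^*)$, and we write $f_*=f_{h^*}$. The ball of radius $r$ about the target and its region of disagreement are

$$H_r=\{h\in H:d(h,h^*)\le r\},\qquad DIS_r=\bigcup_{h\in H_r}c(h)\Delta c(h^*).$$

The disagreement coefficient and its limiting version are

$$\theta(h^*)=\sup_{r>0}\frac{D(DIS_r)}r,\qquad \overline\theta(h^*)=\limsup_{r\to0}\frac{D(DIS_r)}r .$$

Since the ratio is at most $1/r$, one is finite exactly when the other is.

**Definition 1 ([BHW08])** *A problem is* actively learnable at an exponential rate *if some algorithm has error at most $\epsilon$ with probability at least $1-\delta$ whenever its label budget exceeds $K\,\mathrm{polylog}(1/(\epsilon\delta))$. Here $K$ may depend on the target and on $D$, but not on $\epsilon\in(0,1/2)$ or $\delta\in(0,1/4)$.*

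We write $B(x,\rho)$ for the points of $X$ at distance less than $\rho$ from $x$, and $E^\rho$ for those at distance less than $\rho$ from a set $E$. Sets such as $\{|f_*|\le t\}$ are subsets of $X$. Constants denoted by $K$ may change from line to line.

## 3 Smooth Hypothesis Classes

### 3.1 Regular Distributions

We use Friedman's three conditions on the class in the following form.

**Assumption 1** (at a parameter $h$)

- *Transversality: there is a compactly supported $C^1$ vector field $V$ on $\mathbb R^n$, whose flow preserves $X$, such that $V\cdot\nabla f_h>0$ on $S_h$.*
- *Non-degeneracy: the vectors $\nabla_hf(x,h)$, $x\in S_h$, span $\mathbb R^m$.*
- *Clone-freeness: $d(h_j,h)\to0$ implies $h_j\to h$.*

If $S_h$ lies in the interior of $X$, transversality says exactly that $\nabla f_h\ne0$ on $S_h$: smooth the gradient and cut it off. By a partition of unity, it also holds if $X$ is a box or a smooth submanifold that the hypersurface $f_h=0$ crosses without tangency, faces included. Contact with the edge of $X$ is not discussed in Theorem 4 of [Fri09], but its proof needs room on both sides of the decision boundary. The vector field is our way of making this precise. Clone-freeness is stated in the form that proof uses.

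The distribution is *doubling* if, for some $K_D>1$,

$$D(B(x,2\rho))\le K_D\,D(B(x,\rho))\qquad\text{for all }x\in X,\ \rho>0 .$$

We need only two consequences of this near the decision boundary.

**Definition 2** *Let $s,\gamma>0$. We call $D$* $s$-regular *at $h$, with constants $A,L,T_0>0$, if*

$$D(E)\le 2A\,(T/t)^s\,D\big(E^{LT}\cap\{0<\sigma f_h<t\}\big)\tag{1}$$

*for all $0<t\le T\le T_0$, all Borel $E\subset\{|f_h|\le T\}$ and both signs $\sigma=\pm1$. It has* margin exponent $\gamma$ *at $h$ if $D(|f_h|\le t)=O(t^\gamma)$.*

The first condition says that thin layers along the boundary are nowhere too light compared with thick ones. The second says that they are not too heavy. We may always decrease $\gamma$ so that $\gamma\le s$. Both conditions involve only $D$ and the single function $f_h$, and not the rest of the class.

**Lemma 3** *Let $h$ be transversal.*

*(a) Suppose $D$ has density $p\,|f_h|^{s-1}$, with $p$ continuous and positive on $X$. Then $D$ is $s$-regular at $h$ with any $A>1$, and has margin exponent $s$.*

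*(b) Suppose $D$ is doubling. Then it is $s$-regular at $h$ with $s=\log_2K_D$, and has a positive margin exponent. The same constants work for all parameters near $h$.*

**Proof:** By compactness, $V\cdot\nabla f_h$ is bounded below by a positive number on $\{|f_h|\le2T_0\}$ for some $T_0$. So there is $b\ge1$ such that the flow line through any point $x$ of this set reaches each level $y\in[-2T_0,2T_0]$ within distance $b|y-f_h(x)|$, staying in $X$. Increase $b$ so that $f_h$ is $b$-Lipschitz on $X$. These choices can be made uniformly near $h$.

(a) Give a point the coordinates $(z,y)$, where $y$ is its level and $z$ is the point where its flow line meets the hypersurface $f_h=0$. This is a $C^1$ change of coordinates that identifies $\{|f_h|\le T_0\}$ with $S_h\times[-T_0,T_0]$. There $D=w(z,y)|y|^{s-1}\,dz\,dy$, where $dz$ is surface measure and $w$ is continuous and positive. This gives the margin exponent.

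Shrink $T_0$ so that $w(z,y)\le Aw(z,y')$ always. If a fiber meets $E$, its part with $|y|\le T$ lies in $E^{3bT}$. That part has at most $2A(T/t)^s$ times the mass of the part with $0<\sigma y<t$. Integrating over $z$ gives (1).

(b) Let $E,t,T$ be as in Definition 2, and let $I\subset[-2T,2T]$ be an open interval of length $t$. Take a maximal set of points $x_j\in E$ at mutual distances at least $6bT$. Move $x_j$ along the flow to the point $x_j'$ whose level is the midpoint of $I$. Then $|x_j-x'_j|\le b(3T-t/2)$, so

$$B_j:=B\big(x_j',t/(2b)\big)\subset B(x_j,3bT)\cap\{f_h\in I\}.$$

The $B_j$ are disjoint, and the balls $B(x_j',9bT)$ cover $E$. Repeated doubling gives

$$D(E)\le K_D(18b^2T/t)^s\sum_jD(B_j)\le K_D(18b^2T/t)^s\,D\big(E^{3bT}\cap\{f_h\in I\}\big).$$

The choices $I=(0,t)$ and $I=(-t,0)$ give (1). The choice $E=\{|f_h|\le T\}$, $I=(T,2T)$ gives

$$D(|f_h|\le2T)\ge 2^\gamma D(|f_h|\le T),\qquad 2^\gamma:=1+K_D^{-1}(18b^2)^{-s}.$$

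Iterating this inequality gives margin exponent $\gamma$. ■

### 3.2 The Main Bound

Adding a function $u$ to $f_*$ changes the labels in a one-sided layer of variable width $|u|$. The next lemma compares that layer with a two-sided layer of larger width $U$.

**Lemma 4** *Let $D$ be $s$-regular at $h^*$ and let $0<\eta<1$. There is $\ell>0$, depending only on $\eta,s,L$, with the following property. Let $W\subset X$ be Borel and $0<\rho\le T_0$. Let $u,U$ be $\ell$-Lipschitz functions on $W^\rho$ with $|u|\le U\le\ell\rho$. Put*

$$G=\{x\in W:\ |f_*|\le U,\ |u|\ge\eta U>0\},\qquad Z=\{x\in W^\rho:\ f_*\,(f_*+u)<0\}.$$

*Then*

$$\int_G(|u|/U)^s\,dD\le2A(1+\eta)\,D(Z).$$

**Proof:** Choose $\beta\in(0,1)$ with $e^{3\beta s}(1+2\beta)^2\le1+\eta$. Then choose $\ell$ with $e\ell\max(1,L)\le1$ and $e\ell L/\eta\le1-e^{-\beta^2}$. For $T,t>0$ and $\sigma=\pm1$, let

$$E=E(T,t,\sigma)=\{x\in G:\ e^{-\beta}T\le U(x)\le T,\quad e^\beta t\le-\sigma u(x)\le e^{2\beta}t\}.$$

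Then $E\subset\{|f_*|\le T\}$. If $E$ is nonempty, then $t\le T\le e\ell\rho$, so $T\le T_0$ and $LT\le\rho$.

Let $x\in E$ and $x'\in B(x,LT)$. Between these points, $u$ and $U$ change by at most $\ell LT\le(e\ell L/\eta)|u(x)|$. Hence

$$u(x')/u(x)\ \text{ and }\ U(x')/U(x)\ \text{ lie in }[e^{-\beta^2},e^{\beta^2}].\tag{2}$$

In particular $-\sigma u(x')>t$. If also $0<\sigma f_*(x')<t$, then $x'\in Z$. Thus (1) gives

$$(t/T)^sD(E)\le2A\,D(Z\cap E^{LT}).$$

Integrate this over $(\log T,\log t)\in\mathbb R^2$ and sum over $\sigma$. On the left, each $x\in G$ is counted for one sign and on a square of side $\beta$, where $t/T\ge e^{-3\beta}|u(x)|/U(x)$. On the right, by (2), each $x'\in Z$ is counted for at most one sign and within a square of side $\beta+2\beta^2$. Therefore

$$\beta^2e^{-3\beta s}\int_G(|u|/U)^s\,dD\le2A(\beta+2\beta^2)^2D(Z).\qquad■$$

The idea of the main theorem is now simple. Regularity confines $H_r$ to a Euclidean ball of radius about $r^{1/s}$. The margin condition lets us ignore movements much smaller than $r^{1/\gamma}$. So the Taylor terms that matter are those of degree at most $s/\gamma$, and they span a space of finite dimension.

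**Theorem 5** *Suppose that:*

1. *$D$ is $s$-regular at $h^*$ with constant $A$, and has margin exponent $\gamma\le s$ there.*
2. *$f$ is $C^k$, where $k=\lceil s/\gamma\rceil$.*
3. *$h^*$ is non-degenerate and clone free.*

*Put $q=\lfloor s/\gamma\rfloor$ and $M=\binom{m+q}{q}-1$. Then*

$$\overline\theta(h^*)\le2A\,\min\Big\{M^{\max(1,s)},\ (2M)^{\max(1,s/2)}\Big\}.$$

*In particular $\overline\theta(h^*)\le K A\,m^{q\max(1,s/2)}$, where $K$ depends only on $s$ and $\gamma$.*

**Proof:** Write $u_h=f_h-f_*$. We first bound the size of $H_r$. By non-degeneracy there are $z_1,\dots,z_m\in S_{h^*}$ and $\kappa>0$ such that

$$\max_j|\nabla_hf(z_j,h^*)\cdot v|\ge2\kappa|v|\qquad\text{for all }v\in\mathbb R^m.$$

By continuity of $\nabla_hf$, there is $\rho>0$ with the following property. If $0<|h-h^*|<\rho$, then on some ball $B(z_j,2\rho)$ the function $u_h$ has a constant sign $-\sigma$ and satisfies $|u_h|\ge t:=\kappa|h-h^*|$. Every point of that ball with $0<\sigma f_*<t$ is misclassified by $h$.

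Apply (1) with $T=\min(T_0,\rho/L)$ and $E=B(z_j,\rho)\cap\{|f_*|\le T\}$. Each of these $m$ sets has positive mass, since $z_j$ is in the support of $D$. So $d(h,h^*)\ge\kappa'|h-h^*|^s$ near $h^*$, for some $\kappa'>0$. By clone-freeness, for all small $r$,

$$|h-h^*|\le Kr^{1/s}\qquad\text{for all }h\in H_r.\tag{3}$$

Next, let $v(h)\in\mathbb R^M$ list the monomials in $h-h^*$ of degrees $1$ to $q$. Taylor's theorem gives

$$u_h(x)=a(x)\cdot v(h)+o(|h-h^*|^{s/\gamma}),$$

uniformly on $X$. Indeed, the remainder is $o(|h-h^*|^q)$ if $s/\gamma$ is an integer, and $O(|h-h^*|^{q+1})$ otherwise. By (3), the supremum $\epsilon_r$ of its absolute value over $X\times H_r$ is $o(r^{1/\gamma})$.

Fix $p\in\{1,2\}$ and a small $\eta>0$, and put $N=pM$. Apply Lemma 13 of the appendix to $v(H_r)$. This gives $h_1,\dots,h_N\in H_r$ such that, with $u_i=u_{h_i}$,

$$|u_h|\le(1+\eta)\Big(\sum_i|u_i|^p\Big)^{1/p}+3N\epsilon_r\qquad\text{on $X$, for all }h\in H_r.$$

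Set

$$U=(1+2\eta)\Big(\sum_i|u_i|^p\Big)^{1/p},\qquad \Gamma=\{0<|f_*|\le U\}.$$

A point of $DIS_r$ satisfies $|f_*|\le|u_h|$ for some $h\in H_r$. If it also satisfies $|f_*|>U$, then $|f_*|\le\frac{1+\eta}{1+2\eta}|f_*|+3N\epsilon_r$. Hence

$$DIS_r\subset\Gamma\cup\{|f_*|\le9N\epsilon_r/\eta\},$$

and the margin condition gives $D(DIS_r)\le D(\Gamma)+o(r)$.

It remains to bound $D(\Gamma)$. Comparing the $\ell_s$ and $\ell_p$ sums of $N$ numbers, we have at every point of $\Gamma$

$$\sum_{i:\ |u_i|\ge\eta U}(|u_i|/U)^s\ \ge\ (1+2\eta)^{-s}N^{1-\max(1,s/p)}-N\eta^s.\tag{4}$$

By (3), the $u_i$ tend to zero in $C^1$ on a neighborhood of $X$ as $r\to0$. So the suprema and Lipschitz constants on $X$ of the $u_i$ and of $U$ tend to zero. For small $r$, Lemma 4 therefore applies to each pair $(u_i,U)$, with $W=X$ and $\rho=T_0$. Its set $Z$ has mass at most $d(h_i,h^*)\le r$. Integrating (4) over $\Gamma$ gives

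$$\big[(1+2\eta)^{-s}N^{1-\max(1,s/p)}-N\eta^s\big]D(\Gamma)\le2A(1+\eta)Nr .$$

Let $r\to0$ and then $\eta\to0$. We obtain $\overline\theta(h^*)\le2A(pM)^{\max(1,s/p)}$ for both values of $p$. ■

**Corollary 6** *Let Assumption 1 hold at $h^*$.*

*(a) If $D$ is doubling and $f$ is $C^\infty$, then $\overline\theta(h^*)$ is bounded by a polynomial in $m$ that depends only on $D$ and $f_*$.*

*(b) If $D$ has a continuous positive density and $f$ is $C^1$, then $\overline\theta(h^*)\le2m$.*

**Proof:** Combine Lemma 3 with Theorem 5. In (b) we have $s=\gamma=1$ and $M=m$, and we let $A\downarrow1$. ■

The power of $m$ in Theorem 5 cannot be lowered for any choice of the exponents.

**Theorem 7** *For all $0<\gamma\le s$ there are a doubling distribution in the plane and a constant $\kappa>0$ with the following property. For every large $m$, some $C^\infty$ transversal class with $m$ parameters satisfies the assumptions of Theorem 5 with $A=1$ and has*

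$$\overline\theta(h^*)\ge\kappa\,m^{\lfloor s/\gamma\rfloor\max(1,s/2)}.$$

**Proof:** Let $t_j=2^{-j^2}$ for $j\ge0$. On $[0,1]$ define $\Phi_1(t)=t^s$, and define $\Phi_2$ by $\Phi_2(0)=0$ and

$$\Phi_2(t)=\max\{t_j^{\gamma-s}t^s,\ (t_{j+1}t)^{\gamma/2}\}\qquad(t_{j+1}\le t\le t_j).$$

Both functions are continuous, increasing and at most $t^\gamma$, and $t\Phi_i'/\Phi_i\in[\gamma/2,s]$ almost everywhere. Moreover,

$$\Phi_2(t_j)=t_j^\gamma,\qquad \Phi_2(\lambda t_j)/t_j^\gamma\to\lambda^s\quad\text{for each fixed }\lambda\in[0,1].\tag{5}$$

Let $\nu_i$ be the symmetric measure on $[-1,1]$ with $\nu_i[0,t]=\Phi_i(t)$. An interval with center $y\in[-1,1]$ and radius $\rho\le1$ has mass comparable to $\rho\,\Phi_i(R)/R$, where $R=\max(|y|,\rho)$. So $\nu_i$ is doubling.

Let $X=([0,1]\cup[2,3])\times[-1,1]$, with coordinates $(z,y)$. Let $D$ equal $\frac14dz\otimes\nu_1$ on the first rectangle and $\frac14dz\otimes\nu_2$ on the second. Then $D$ is doubling.

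We use classes $f=y-g(z,h)$ with $|g|<1$ and $g(z,0)=0$, and the target $h^*=0$. They are transversal, with $V=(1-y^2)\partial_y$ near $X$. The margin exponent is $\gamma$. Since $\Phi_i(T)\le(T/t)^s\Phi_i(t)$, integrating over vertical lines gives (1) with $A=1$ and $L=3$. Also

$$4\,d(h,0)=\int_0^1\Phi_1(|g|)\,dz+\int_2^3\Phi_2(|g|)\,dz.\tag{6}$$

We next find $N$ homogeneous polynomials $P_i$ of degree $q=\lfloor s/\gamma\rfloor$ and $N$ vectors $v_l\in[-1,1]^m$ such that $P_l(v_l)=1$, $|P_i(v_l)|\le1$, and

$$\sum_i|P_i(v_l)|^s\le4\quad\text{for at least half of the indices }l.\tag{7}$$

If $s\le2$, take the $N=\binom mq$ multilinear monomials and the indicator vectors of their supports.

If $s>2$, take $N=\lfloor(m/(qs))^{qs/2}\rfloor$ independent uniform vectors $v_i\in\{\pm m^{-1/2}\}^m$, and let $P_i(h)=(v_i\cdot h)^q$. By Khintchine's inequality, $\mathbb E|v_i\cdot v_l|^{qs}\le(qs/m)^{qs/2}$ for $i\ne l$. So for some choice of vectors the sums in (7) have average at most $2$, and (7) follows. In both cases $N$ has order $m^{q\max(1,s/2)}$.

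Divide $[2,3]$ into $N$ equal intervals. In the $i$th, place a rescaled copy $\chi_i$ of a fixed smooth bump that has values in $[0,1]$ and equals $1$ on half of the interval. Place $m$ bumps $\psi_i$ in $[0,1]$ in the same way. For $h$ in a small ball about $0$, set

$$g(z,h)=N^{-1/s}\sum_{i=1}^mh_i\psi_i(z)+\sum_{i=1}^NP_i(h)\chi_i(z).$$

The first sum makes the class non-degenerate and clone free.

Take $h=t_j^{1/q}v_l$, with $l$ satisfying (7) and $j$ large. The first integral in (6) is at most $t_j^{s/q}/N\le t_j^\gamma/N$. By (5) and (7), the second is at most $5t_j^\gamma/N$. So these hypotheses lie in $H_r$ for $r=6t_j^\gamma/(4N)$.

They misclassify the disjoint sets $\{\chi_l=1,\ 0<y<t_j\}$. There are at least $N/2$ such sets, each of mass $t_j^\gamma/(8N)$. Thus $\overline\theta(0)\ge N/24$. ■

#### 3.2.1 Example: Balls under Singular Distributions

Let the coordinates of $x\in[0,1]^n$ have independent ternary digits with probabilities $(p,1-2p,p)$, where $0<p<1/2$ and $p\ne1/3$. This is a classical singular doubling measure (see [Hei01]). Balls of positive radius inside the open cube satisfy Assumption 1, so every such target has a finite disagreement coefficient. The same holds under any product of Beta distributions.

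### 3.3 Degeneracy and Clones

Overparameterized classes have directions that do not move the boundary, and whole continua of clones. If $f$ is analytic, neither causes harm.

**Theorem 8** *Suppose that:*

1. *$H$ is compact and $f$ is real analytic on a neighborhood of $X\times H$.*
2. *Every $h\in H$ is transversal.*

*Then for all $s,A,L,T_0$ there is $\Theta<\infty$ such that $\theta(h^*)\le\Theta$ at every $h^*$ where $D$ is $s$-regular with these constants. In particular, if $D$ is doubling, then*

$$\sup_{h^*\in H}\theta(h^*)<\infty .$$

**Proof:** The last statement follows from the first by Lemma 3(b) and compactness.

Since $H^2$ is compact, it suffices to find, for each $\omega_0=(h_0^*,h_0)\in H^2$, a neighborhood $\Omega$ and a constant $K$ with the following property. For every $h^*$ as in the statement and every $r>0$, the union of the sets $c(h)\Delta c(h^*)$ over

$$Q=\{(h^*,h)\in\Omega:\ h\in H_r\}$$

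has mass at most $Kr$. Write $F=f_{h_0^*}$ and $F'=f_{h_0}$.

If $FF'<0$ somewhere on $X$, then $d$ is at least some $r_0>0$ on a neighborhood $\Omega$, because $D$ has full support. We may then take $K=1/r_0$.

So assume $FF'\ge0$ on $X$. A transversal function takes both signs on $X$ near each of its zeros, so $F$ and $F'$ have the same zero set $S$ in $X$. By compactness of $X$, it is enough to bound the part of the union in a small ball about each $x_0\in X$, with $\Omega$ depending on $x_0$. If $x_0\notin S$, that part is empty once the ball and $\Omega$ are small.

Let $x_0\in S$, and let $V$ be the vector field for $F$. Define

$$\lambda=\frac{V\cdot\nabla F'}{V\cdot\nabla F}(x_0),\qquad w=F'-\lambda F .$$

Here $\lambda\ge0$, since $FF'\ge0$ along the flow line through $x_0$. Near $x_0$, let $\pi$ be the $C^1$ projection along flow lines onto the hypersurface $F=0$. It maps $X$ into $S$, where $w=0$. Thus $w=w-w\circ\pi$ on $X$ near $x_0$.

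The function $w-w\circ\pi$ has zero gradient at $x_0$, because the range of $I-d\pi(x_0)$ is spanned by $V(x_0)$, and $V\cdot\nabla w(x_0)=0$. Hence the Lipschitz constant of $w$ on $B(x_0,2\rho)$ tends to zero with $\rho$. By transversality this is false for $F'$, so $\lambda>0$.

For $\omega=(h^*,h)$, put

$$u(x,\omega)=f(x,h)/\lambda-f(x,h^*),$$

so that $f_*+u$ has the sign of $f_h$. Apply Lemma 15 of the appendix at $(x_0,\omega_0)$. It gives $N$ and $\Lambda>1$, which remain valid on all smaller neighborhoods. Let $\ell$ be given by Lemma 4 with $\eta=1/\Lambda$.

The function $u(\cdot,\omega_0)=w/\lambda$ vanishes at $x_0$. So we can choose $\rho\le T_0$, and then $\Omega$, so small that $\Lambda u(\cdot,\omega)$ is $\ell$-Lipschitz and bounded by $\ell\rho$ on $B(x_0,2\rho)$ for all $\omega\in\Omega$.

If $Q$ is nonempty, let $u_1,\dots,u_N$ correspond to the elements of $Q$ selected by Lemma 15. Suppose that $x\in W:=B(x_0,\rho)$ lies in $c(h)\Delta c(h^*)$ for some $\omega=(h^*,h)\in Q$. Then $u(x,\omega)\ne0$ and $|f_*(x)|\le|u(x,\omega)|$. So $x$ lies in one of the sets

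$$\{x\in W:\ |f_*|\le\Lambda|u_i|,\ u_i\ne0\}.$$

By Lemma 4 with $U=\Lambda|u_i|$, each of these has mass at most $4A\Lambda^sr$. The total is at most $4AN\Lambda^sr$. ■

Here $\Theta$ cannot depend on $m$ and $D$ alone. Under the uniform distribution on $[0,1]\times[-1,1]$, the class $y\le h_1\cos^{2j}(\pi(z-h_2))$, with $|h_1|,|h_2|\le1/2$, has coefficient of order $\sqrt j$ at $h_1=0$.

#### 3.3.1 Example: Neural Networks

Let $X=[-1,1]^n$ and $f=x_n-g(x_1,\dots,x_{n-1},h)$. Here $g$ is a feedforward network of any fixed architecture, with $\tanh$ at every unit including the output, and its weights $h$ range over a compact box. Every $h$ is transversal, with $V=(1-x_n^2)\partial_n$ near $X$.

A target with an unused hidden unit is degenerate and has a continuum of clones, so the bounds of [Fri09, Mah11] do not apply to it even under the uniform distribution. For each doubling distribution, Theorem 8 covers all targets with one constant.

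### 3.4 Exponential Rates

The algorithm of Cohn, Atlas and Ladner (CAL) [CAL94] requests a label when two hypotheses consistent with the past disagree on it. Its usual analysis assumes finite VC dimension, which a $C^\infty$ class need not have. A standard covering argument avoids this.

**Theorem 9** *Let $D$ be doubling and let every $h\in H$ be transversal. Suppose that either (i) $f$ is $C^\infty$ and every $h$ is non-degenerate and clone free, or (ii) $f$ is analytic. Then the problem is actively learnable at an exponential rate. If $H$ is compact, CAL needs $O(\log^2(1/(\epsilon\delta)))$ labels, and in case (ii) the constant does not depend on the target.*

**Proof:** First let $H$ be compact. By Corollary 6 or Theorem 8, $\theta=\max(1,\theta(h^*))$ is finite, uniformly in case (ii).

By Lemma 3(b), $D(|f_h|\le t)\le Kt^\gamma$ for all $h$, and $f$ is Lipschitz on $X\times H$. So for $0<\rho\le1$ we can split $H$ into $O(\rho^{-m/\gamma})$ cells, in each of which the hypotheses agree outside a set of mass at most $\rho$. If one member of a cell has error above $2\rho$, then all its members err on a common set of mass at least $\rho$. A sample of size $i$ misses that set with probability at most $e^{-\rho i}$.

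Take a union bound over cells and over $i$. With probability at least $1-\delta/2$, for every $i$, all hypotheses consistent with the first $i$ examples have error at most $r_i=K\log(i/\delta)/i$.

Let $Y_i$ indicate that this error bound holds at time $i$ and that example $i+1$ is queried. Its conditional mean given the past is at most $\theta r_i$. Therefore

$$\mathbb E\exp\Big(\sum_{i<j}Y_i\Big)\le\exp\Big((e-1)\theta\sum_{i<j}r_i\Big).$$

By Markov's inequality, with total probability at least $1-\delta$ the error bounds hold and CAL requests $O(\theta\log j\,\log(j/\delta))$ of the first $j$ labels. Choose $j=O(\epsilon^{-1}\log(1/(\epsilon\delta)))$ with $r_j\le\epsilon$. Given a budget $t$, we stop CAL after $t$ labels or $2^t$ examples.

An open $H$ is a countable union of compact sets, and the argument above applies to each. A countable union of classes that are actively learnable at an exponential rate has the same property [BHW08]. ■

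## 4 Which Assumptions Are Needed

We first consider the assumptions on the class.

**Theorem 10** *Each of the following is compatible with $\overline\theta(h^*)=\infty$.*

*(a) $D$ is doubling, Assumption 1 holds, and so do the assumptions of Theorem 5, except that $f$ is only $C^k$. Here $k$ is any given integer with $1\le k<s/\gamma$.*

*(b) $D$ is uniform, $H$ is compact, $f$ is $C^\infty$, and every parameter is transversal and clone free.*

*(c) $D$ is uniform, $f$ is analytic, and $h^*$ is non-degenerate and clone free.*

**Proof:** (a) Use the distribution and notation from the proof of Theorem 7, with $m=1$ and $H=[-1/2,1/2]$. Let $\tau_j=(t_j^\gamma/j)^{1/s}$. The intervals $[\tau_j/2,\tau_j]$ are disjoint and lie in $H$ for $j\ge j_0$. Divide the $j$th into $j$ equal parts carrying bumps $\zeta_{j,i}$, and let $\chi_{j,i}$ be the bumps on $[2,3]$ for $N=j$. Set

$$g(z,h)=h\,\psi_1(z)+\sum_{j\ge j_0}t_j\sum_{i=1}^j\zeta_{j,i}(h)\chi_{j,i}(z).$$

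The $j$th term has $C^k$ norm $O(t_j(j/\tau_j)^k)$. This is summable because $k\gamma<s$, so $g$ is $C^k$. The term $h\psi_1$ gives non-degeneracy and clone-freeness.

At a maximum point $h$ of $\zeta_{j,i}$, formula (6) gives $d(h,0)\le t_j^\gamma/(2j)$. For $i=1,\dots,j$, these hypotheses together misclassify mass at least $t_j^\gamma/8$. The ratio is at least $j/4$.

(b) Repeat this with $s=\gamma=1$, so that $D$ is uniform. Use $\tau_j=4^{-j}$, and replace $h\psi_1$ by $he^{-1/h^2}\psi_1$. The series now converges in every $C^k$. The class is clone free because $he^{-1/h^2}$ is strictly increasing. Since $e^{-16^j}\le t_j/j$, the same estimates hold.

(c) Let $X=[-1,1]\cup[2,4]\cup[5,7]$ and $h^*=(0,0)$. Near the three intervals, let $f$ equal

$$(x^2-h_1)^2-h_2,\qquad x-3-h_1,\qquad x-6-h_2,$$

respectively. The last two give non-degeneracy and clone-freeness. If $0<|a|\le\sqrt r$ and $h_2>0$ is small enough, then $(a^2,h_2)$ lies in $H_r$ and misclassifies $a$. So $D(DIS_r)\ge\sqrt r/3$ for small $r$. ■

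We turn to the distribution. When it varies only across the decision boundary, Definition 2 is exactly the right condition.

**Theorem 11** *Let $X=[0,1]\times[-1,1]$ and $D=dz\otimes\nu$, where $\nu$ is non-atomic with full support. Let $f_*(z,y)=y$. The following are equivalent.*

1. *$D$ is $s$-regular at the target for some $s$.*
2. *$\theta(h^*)<\infty$ in every compact, analytic, transversal class containing $f_*$.*
3. *$\theta(h^*)<\infty$ in the class $y\le h_0+h_1\cos2\pi z+h_2\sin2\pi z$, with $|h_i|\le1/4$.*

**Proof:** Theorem 8 shows that 1 implies 2, and 2 clearly implies 3. Assume 3. Put $\theta=\max(1,\theta(h^*))$ and $\Phi_\pm(t)=\nu(0<\pm y<t)$.

Suppose that a boundary $y=g(z)$ in the class has maximum $t>0$ and error $r$. Its translates in $z$ have the same error, and together they misclassify the whole strip $0<y<t$. For small $g$ they belong to the class, so $\Phi_+(t)\le\theta r$.

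Choose $\lambda\in(0,1)$ so that $\{z\in[0,1]:\cos^2\pi z>\lambda\}$ has length $1/(2\theta)$. The boundaries $t\cos^2\pi z$ and $t(\cos^2\pi z-\lambda)/(1-\lambda)$ have errors at most

$$\frac{\Phi_+(t)}{2\theta}+\Phi_+(\lambda t)\qquad\text{and}\qquad\frac{\Phi_+(t)}{2\theta}+\Phi_-\Big(\frac t{1-\lambda}\Big).$$

The same argument applies with the signs exchanged. So for small $t$,

$$\Phi_\pm(t)\le2\theta\,\Phi_\pm(\lambda t),\qquad\Phi_\pm(t)\le2\theta\,\Phi_\mp\big(t/(1-\lambda)\big).$$

Iterate the first inequality and use the second once. With $s=\log(2\theta)/\log(1/\lambda)$, this gives $\nu[-T,T]\le K(T/t)^s\Phi_\pm(t)$ for small $T\ge t$. Integrating over vertical lines gives (1) with $L=3$. ■

## 5 Agnostic Active Learning

Now let the labels be arbitrary, and let $\nu_0$ be the least error in the class. Hanneke [Han07] proved the following. If the class has VC dimension $d_0$ and all its disagreement coefficients are at most $\Theta\ge1$, then with probability at least $1-\delta$ the $A^2$ algorithm attains error $\nu_0+\epsilon$ using

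$$O\Big(\Theta^2\Big(\frac{\nu_0^2}{\epsilon^2}+1\Big)\Big(d_0\log\frac1\epsilon+\log\frac1\delta\Big)\log\frac1\epsilon\Big)$$

labels. Theorem 8 supplies the uniform bound that this requires.

**Corollary 12** *For a compact, analytic, transversal class and a doubling distribution, $A^2$ needs $O((1+\nu_0^2/\epsilon^2)\log^2(1/(\epsilon\delta)))$ labels.*

**Proof:** The restriction of $f$ to a compact semialgebraic neighborhood of $X\times H$ is definable in the o-minimal structure $\mathbb R_{an}$ [DvdD88]. So the class has finite VC dimension [Las92]. Now apply Theorem 8. ■

## 6 Conclusions

Exponential rates for smooth classes do not require a smooth distribution. Doubling is enough at every target, and the worst-case cost of roughness is the power of $m$ given by Theorems 5 and 7.

Two questions remain. The constant in Theorem 8 comes from compactness and is not explicit, and it would be useful to bound it in terms of the size of a network. We have also proved regularity necessary only for the product distributions of Theorem 11, and we do not know an exact condition for general distributions.

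## A Lemmas

The first lemma is known. For $p=1$ it is Auerbach's lemma, or the existence of barycentric spanners [AK08]. For $p=2$ it concerns volumetric spanners [HK16], and we use determinant maximization as in [BMV23].

**Lemma 13** *Let $Q\subset\mathbb R^M$ be bounded and nonempty, $p\in\{1,2\}$ and $\eta>0$. There are $v_1,\dots,v_{pM}\in Q$, with repetitions allowed, such that*

$$|a\cdot v|\le(1+\eta)\Big(\sum_i|a\cdot v_i|^p\Big)^{1/p}\qquad\text{for all }a\in\mathbb R^M,\ v\in Q.$$

**Proof:** We may assume that $Q$ spans $\mathbb R^M$. For $p=1$, choose the $v_i$ with $|\det(v_1,\dots,v_M)|$ within a factor $1+\eta$ of its supremum. By Cramer's rule, each $v\in Q$ is a combination of them with coefficients of absolute value at most $1+\eta$.

For $p=2$, let $\mu$ be the supremum of $\det G$ over all $G=\sum_{i\le2M}v_iv_i^T$ with $v_i\in Q$. Choose $G$ with $\det G\ge\frac{2M+1}{2M+2}\mu$. For $v\in Q$, the Cauchy–Binet formula writes $\det(G+vv^T)$ as a sum of squared minors of $2M+1$ vectors. Each minor survives $M+1$ of the $2M+1$ ways to delete one vector. So

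$$(M+1)\det(G+vv^T)\le(2M+1)\mu\le2(M+1)\det G .$$

Thus $v^TG^{-1}v\le1$, and Cauchy–Schwarz gives $(a\cdot v)^2\le a^TGa$. ■

For analytic families we use the division theorem of Grauert, Hironaka and Galligo.

**Theorem 14 ([Gal79]; see also [Ron18])** *Give the variables positive weights, and order monomials by weight, breaking ties lexicographically. Let $g_1,\dots,g_k$ be nonzero convergent power series. Every convergent series can be written as $\sum_ia_ig_i+R$, where $a_i$ and $R$ are convergent and no monomial of $R$ is divisible by the least monomial of any $g_i$.*

The next proof combines division with normalization by a largest coefficient, a device of Denef and van den Dries [DvdD88]. We use the maximum norm.

**Lemma 15** *Let $u(x,\omega)$ be real analytic near $(0,0)$. There are $\rho>0$, $N$ and $\Lambda$ such that every nonempty set $Q\subset\{|\omega|<\rho\}$ contains points $\omega_1,\dots,\omega_N$, not necessarily distinct, with*

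$$|u(x,\omega)|\le\Lambda\max_i|u(x,\omega_i)|\qquad\text{for all }|x|<\rho,\ \omega\in Q .$$

**Proof:** For each monomial ideal $J$ in the variables $x$ we prove the following statement. The lemma follows from the case $J=0$, $k=0$, $Y=\{0\}$.

*Statement $P(J)$.* Let $g_1(x,\xi),\dots,g_k(x,\xi)$ be analytic near $0$. Suppose that the $g_i(\cdot,0)$ are nonzero and that their least monomials, for unit weights, generate $J$. Let $Y$ be compact, and let $u(x,\xi,\omega)$ be analytic near $\{(0,0)\}\times Y$. The dimensions of $\xi$ and $\omega$ are arbitrary. Then there are $\rho,N,K$ with the following property. For every $|\xi|<\rho$ and every subset $Q$ of the $\rho$-neighborhood of $Y$, some $Q'\subset Q$ with $|Q'|\le N$ satisfies

$$|u(x,\xi,\omega)|\le K\Big(\sum_{\omega'\in Q'}|u(x,\xi,\omega')|+\sum_{i\le k}|g_i(x,\xi)|\Big)\qquad(|x|<\rho,\ \omega\in Q).\tag{8}$$

Monomial ideals satisfy the ascending chain condition, so we may assume $P(J')$ for all $J'\supsetneq J$. By covering $Y$ with finitely many neighborhoods and splitting $Q$ among them, we may assume $Y=\{0\}$.

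Give $x$ unit weights, and give $\xi,\omega$ weights so large that $g_i$ and $g_i(\cdot,0)$ have the same least monomial. Theorem 14 gives

$$u=\sum_ia_ig_i+R,\qquad R=\sum_{x^\alpha\notin J}R_\alpha(\xi,\omega)\,x^\alpha .$$

The $a_i$ are bounded near $0$, so it suffices to prove (8) with $R$ in place of $u$. This is trivial if $R=0$.

Otherwise, since rings of convergent series are Noetherian, a finite family $(R_\alpha)_{\alpha\in I}$, with each $x^\alpha\notin J$, generates the ideal of all the coefficients. Every truncation of $R$ in $x$ lies in the ideal that this family generates in $\mathbb R\{x,\xi,\omega\}$. By Krull's intersection theorem, so does $R$. Write $R=\sum_{\alpha\in I}R_\alpha W_\alpha$.

Delete from $W_\alpha$ all terms whose $x$-part $x^\beta$ has $\beta\in I$ or $x^\beta\in J$, and then add $x^\alpha$. Call the resulting convergent series $\widetilde W_\alpha$. Comparing coefficients of each $x^\beta$ shows that $R=\sum_{\alpha\in I}R_\alpha\widetilde W_\alpha$. Define

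$$v(x,\xi,\omega,w)=\sum_{\alpha\in I}w_\alpha\widetilde W_\alpha(x,\xi,\omega),\qquad\Sigma=\{w\in\mathbb R^I:\tfrac12\le|w|\le1\}.$$

Fix $w^0\in\Sigma$. Introduce the enlarged parameter $\xi'=(\xi,\omega^1,w^1-w^0)$ and the function

$$g_{k+1}(x,\xi')=v(x,\xi,\omega^1,w^1).$$

At $\xi'=0$ this series is nonzero and has no monomial in $J$. So $g_1,\dots,g_{k+1}$ determine an ideal $J'\supsetneq J$. Apply $P(J')$ to $v$, with $(\omega,w)$ in place of $\omega$ and with the compact set $\{0\}\times[-1,1]^I$. By compactness of $\Sigma$, one choice of $\rho,N,K$ works for all $|\xi|,|\omega^1|<\rho$ and all $w^1\in\Sigma$.

Now fix $|\xi|<\rho$ and a nonempty $Q\subset\{|\omega|<\rho\}$. Put

$$\mu=\sup_{\omega\in Q}\max_{\alpha\in I}|R_\alpha(\xi,\omega)| .$$

After shrinking $\rho$, this is bounded independently of $\xi$ and $Q$. If $\mu=0$, then $R(\cdot,\xi,\omega)=0$ for $\omega\in Q$ and we are done.

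Otherwise let $w(\omega)=(R_\alpha(\xi,\omega)/\mu)_{\alpha\in I}$, so that $\mu\,v(x,\xi,\omega,w(\omega))=R(x,\xi,\omega)$. Choose $\omega^1\in Q$ with $w^1:=w(\omega^1)\in\Sigma$. Apply the inequality from $P(J')$ to the set $\{(\omega,w(\omega)):\omega\in Q\}$ and multiply by $\mu$. This gives $Q'\subset Q$ with $|Q'|\le N$ and

$$|R(x,\xi,\omega)|\le K\Big(\sum_{\omega'\in Q'}|R(x,\xi,\omega')|+|R(x,\xi,\omega^1)|+\mu\sum_{i\le k}|g_i(x,\xi)|\Big).$$

Since $\mu$ is bounded, (8) holds for $R$ with the set $Q'\cup\{\omega^1\}$. ■

## References

[AK08] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[BHW08] M.-F. Balcan, S. Hanneke, and J. Wortman. The true sample complexity of active learning. *COLT*, 2008.

[BMV23] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

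[CAL94] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

[DvdD88] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics*, 128:79–138, 1988.

[Fri09] E. J. Friedman. Active learning for smooth problems. *COLT*, 2009.

[Gal79] A. Galligo. Théorème de division et stabilité en géométrie analytique locale. *Annales de l'Institut Fourier*, 29(2):107–184, 1979.

[Han07] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

[Han14] S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7(2–3):131–309, 2014.

[Hei01] J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.

[HK16] E. Hazan and Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *Journal of Machine Learning Research*, 17, 2016.

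[Las92] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45:377–384, 1992.

[Lew78] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[LS10] M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.

[Mah11] S. Mahalanabis. A note on active learning for smooth problems. arXiv:1103.3095, 2011.

[Ron18] G. Rond. Local zero estimates and effective division in rings of algebraic power series. *Journal für die reine und angewandte Mathematik*, 737, 2018.

[Wan11] L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *Journal of Machine Learning Research*, 12:2269–2292, 2011.
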